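# CONVERGENCE RATES OF GREEDY COORDINATE DESCENT FOR ℓ¹ MINIMIZATION UNDER RESTRICTED ISOMETRY; THE LONGEST STEP RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Osher's convergence theorem for greedy coordinate descent on $|u|_1+\lambda\|Au-f\|_2^2$, with the rule that takes the longest step, gives no rate. We prove rates that are independent of the number of unknowns. We assume that the method starts from zero and that $A$ has unit columns and a restricted isometry constant at most $\delta\le1/32$, of sufficiently high order. If the minimizer is $s$-sparse, the relative energy gap after $k$ steps is $O((\log k)^{-c/\delta})$ for fixed $s$ and $\delta$. It can be as large as $c_\delta(\log k)^{-C/\delta^2}$, with $s$ depending only on $\delta$. The worst-case rate is therefore logarithmic, whereas the rule of largest energy decrease has a polynomial rate. For measurements of an $s$-sparse signal, with noise that is small relative to $1/\lambda$, we prove that the longest step rule converges linearly. Up to logarithms and a factor $\delta^{-2}$, both the number of coordinates ever updated and the number of steps per digit are then at most $s(2+\lambda\|f\|_2)^{O(\delta/\log(1/\delta))}$.

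*Mathematics Subject Classification.* Primary: 90C25; Secondary: 65K05.

*Key words and phrases.* Greedy coordinate descent, Gauss–Southwell rule, lasso, restricted isometry, iteration complexity.

## 1. Introduction.

In compressed sensing, a sparse signal is often recovered from measurements $f\in\mathbb R^m$ by solving

$$\min_{u\in\mathbb R^n}E(u)=|u|_1+\lambda\|Au-f\|^2, \tag{1}$$

where $\|\cdot\|$ is the Euclidean norm and $\lambda$ is large. Li and Osher [8] proposed a greedy coordinate descent method for (1). Their convergence theorems [8, Theorems 2.3 and 2.5] are qualitative. Their experiments suggest more: the iterates stay sparse, the number of steps is proportional to the number of spikes, and their two selection rules need about equally many steps.

Later analyses give sublinear bounds in terms of the size of a level set, or linear rates that depend on the whole matrix [2, 6, 11]. Linear rates under sparse eigenvalue conditions are known for methods that vary $\lambda$ along a homotopy [14, 16]. We analyze the method of [8] without modification and at fixed $\lambda$, under the restricted isometry property.

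### 1.1. The two greedy rules.

Throughout, $A$ has unit columns and $u^0=0$. Let $\tilde u_i$ minimize $E$ in the $i$th coordinate, the others being fixed. A step replaces one $u_i$ by $\tilde u_i$. The index is chosen by one of two rules:

* the *longest step rule* maximizes $|u_i-\tilde u_i|$;
* the *largest decrease rule* maximizes the decrease of $E$.

The first is the refined sweep recommended in [8] and the subject of Theorem 2.5 there. The rules are also known as Gauss–Southwell-$r$ and Gauss–Southwell-$q$ [13]. Ties are broken arbitrarily, and no more updates are made once a minimizer is reached.

Put

$$\tau=\frac1{2\lambda},\qquad H(u)=\tau E(u)=\tfrac12\|Au-f\|^2+\tau|u|_1,\qquad \Delta_k=H(u^k)-\min H .$$

Let $B=A^\top A-I$. The restricted isometry constant $\delta_K$ is the largest spectral norm of a principal submatrix of $B$ with at most $K$ rows. We always take $0<\delta\le1/32$ and $s\ge1$. The letters $C,c$ denote positive absolute constants that may change from line to line.

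### 1.2. Results.

If (1) has an $s$-sparse minimizer and $\delta_{s+k}\le\delta$, then the longest step rule satisfies

$$\Delta_k\le C\Big(\frac{1+\delta\log s}{1+\delta\log k}\Big)^{c/\delta}\Delta_0$$

(Theorem 2.3). The logarithm cannot be replaced by a power of $k$, however small $\delta$ is. For every $k\ge2$ there is an example with $\|B\|\le\delta$ and $s=s(\delta)$ in which $\Delta_k\ge c_\delta(\log k)^{-C/\delta^2}\Delta_0$ (Theorem 2.4). On the same examples the largest decrease rule has a polynomial rate (Corollary 3.2). So the two rules can behave very differently even for nearly orthonormal columns.

The slow behavior disappears for compressed sensing data $f=Ax+w$, where $x$ is $s$-sparse and $\|A^\top w\|_\infty\le\tau/4$. Suppose that $\delta_K\le\delta$ for some

$$K\ge C\delta^{-2}s\,(2+\lambda\|f\|)^{C\delta/\log(1/\delta)}\log^6(2K).$$

Then the longest step rule updates at most $K$ different coordinates in its entire run, and $\Delta_k\le K\tau^22^{-k/K}$ for $k\ge K$ (Theorem 3.5).

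### 1.3. Outline.

The logarithmic upper and lower bounds are proved in §2. In §3 we control the growth of the support and deduce linear convergence for compressed sensing data. Earlier results are compared with ours in §4, and §5 lists what remains open.

## 2. The rate of the longest step rule.

### 2.1. The coordinate subproblem.

Fix a minimizer $u^*$. Then $\xi=A^\top(f-Au^*)$ is a subgradient of $\tau|\cdot|_1$ at $u^*$. In terms of the *error* $e=u-u^*$, the gap $\Delta=H(u)-H(u^*)$ is

$$\Delta=\sum_ih_i(e_i)+\tfrac12\langle e,Be\rangle,\qquad h_i(y)=\tfrac12y^2+\tau|u_i^*+y|-\tau|u_i^*|-\xi_iy. \tag{2}$$

Each $h_i$ is $1$-strongly convex, with $h_i(0)=0$ and $h_i(y)\ge y^2/2$.

Let $\nu=Be$. Since $B$ has zero diagonal, updating coordinate $i$ moves $e_i$ to its *target*

$$y_i=\arg\min_y\{h_i(y)+\nu_iy\}=\operatorname{shrink}(u_i^*+\xi_i-\nu_i,\tau)-u_i^*, \tag{3}$$

where $\operatorname{shrink}(z,\tau)=\operatorname{sgn}(z)(|z|-\tau)_+$. The target is a $1$-Lipschitz function of $\nu_i$ that vanishes at $\nu_i=0$. Comparing with $y=0$ and using strong convexity, we get

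$$h_i(y_i)+\nu_iy_i\le-\tfrac12y_i^2,\qquad\text{and hence}\qquad h_i(y_i)\le\tfrac12\nu_i^2. \tag{4}$$

Define $\varphi_i(y)=h_i(y)+\nu_iy-h_i(y_i)-\nu_iy_i$. The update lowers $H$ by exactly $\varphi_i(e_i)$. The subgradients of $\tau|\cdot|$ lie in an interval of length $2\tau$, so

$$\tfrac12(y-y_i)^2\le\varphi_i(y)\le\tfrac12(y-y_i)^2+2\tau|y-y_i|. \tag{5}$$

The minimum value in (3) lies in $[-\nu_i^2/2,0]$. Together with $y^2\le2h_i(y)$, this gives

$$h_i(y)\le2\varphi_i(y)+2\nu_i^2,\qquad\varphi_i(y)\le2h_i(y)+\nu_i^2. \tag{6}$$

We call $|e_i-y_i|$ the *displacement* of coordinate $i$, and write

$$r=\max_i|e_i-y_i|,\qquad q=\max_i\varphi_i(e_i).$$

At the iterate $u^t$ these quantities are denoted by $e^t,\nu^t,r_t,q_t$. By (5), both rules satisfy $\Delta_t-\Delta_{t+1}\ge r_t^2/2$.

Let $S_0$ be a set containing the support of $u^*$, with $|S_0|=s$ unless stated otherwise. Let $S_t$ consist of $S_0$ and the coordinates updated in the first $t$ steps, and put $N_t=|S_t|$. Then $e^0,\dots,e^t$ are supported in $S_t$.

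**Lemma 2.1.** *If $\delta_K\le\delta$ and $e$ has at most $N\le K$ nonzero entries, then*

$$\Delta\le(1+\delta)\sum_ih_i(e_i),\qquad\|e\|^2\le3\Delta,\qquad\|e\|\le2\sqrt N\,r,\qquad\Delta\le3Nq.$$

*Proof.* Put $h=\sum_ih_i(e_i)\ge\|e\|^2/2$. By (2), $|\Delta-h|\le\delta h$, which gives the first two bounds. The restriction of $\nu$ to the support of $e$ has norm at most $\delta\|e\|$. So the third bound follows from $|e_i|\le r+|\nu_i|$. Summing the first inequality of (6) over the support gives $h\le2Nq+4\delta^2h$, and the last bound follows. □

### 2.2. A maximal inequality.

Different components of $\nu^t$ reach their largest values at different times. We control them together by the dyadic argument of the Rademacher–Menshov inequality [7]. Each time interval is represented by its shortest step.

**Lemma 2.2.** *Let $\delta_K\le\delta$. Consider $T\ge1$ consecutive times of a run of the longest step rule, the first having error $e$. Suppose that the errors at these times are supported in a set $S$ with $|S|\le K$. Over these times, put $V=\sum_tr_t^2$ and $M_i=\max_t|\nu_i^t|$ for $i\in S$. Then*

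$$\|M\|\le\delta\|e\|+14\,\delta\log_2(2T)\sqrt V.$$

*Proof.* The errors at times $t,t'$ differ in at most $|t-t'|$ coordinates. By the Lipschitz property of (3),

$$|e_i^t-e_i^{t'}|\le r_t+r_{t'}+|\nu_i^t-\nu_i^{t'}|.$$

Take the norm over those coordinates and absorb the term $\delta\|e^t-e^{t'}\|$. This gives

$$\|e^t-e^{t'}\|\le2(r_t+r_{t'})\sqrt{|t-t'|}. \tag{7}$$

Bisect the time interval as evenly as possible, and repeat until only singletons remain. For each interval $I$ obtained, let $t(I)$ minimize $r_t$ on $I$. If $I'$ is one of the two halves of $I$, then $|I|\le3|I'|$ and $r_{t(I)}\le r_{t(I')}$. By (7),

$$\big\|(\nu^{t(I')}-\nu^{t(I)})_S\big\|^2\le16\delta^2r_{t(I')}^2|I|\le48\delta^2\sum_{t\in I'}r_t^2.$$

The intervals $I'$ of a given depth are disjoint. Hence the componentwise maximum of the absolute values of these increments, over one depth, has norm at most $7\delta\sqrt V$.

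Each $\nu^t$ is obtained from the vector at the root by adding at most one increment from each of $\lceil\log_2T\rceil$ depths. Apply this to $t$ and to the first time, and use $\|(Be)_S\|\le\delta\|e\|$. □

### 2.3. Convergence at a logarithmic rate.

**Theorem 2.3.** *Suppose that (1) has an $s$-sparse minimizer, $k\ge1$, and $\delta_{s+k}\le\delta\le1/32$. Then the longest step rule, started from zero, satisfies*

$$\Delta_k\le C\Big(\frac{1+\delta\log s}{1+\delta\log k}\Big)^{c/\delta}\Delta_0 .$$

*Proof.* We may assume $\Delta_0>0$, and also $k\ge2s$ by enlarging $C$. Put $\rho_j=2^{-j}\sqrt{\Delta_0/s}$. Let $t_0=0$, and for $j\ge1$ let $t_j$ be the first time with $r_t\le\rho_j$. Every earlier step gains at least $\rho_j^2/2$, so $t_j\le2s4^j$. We only use indices with $t_j\le k$.

Block $j$ consists of the $T_j$ times in $[t_j,t_{j+1})$. Let $V_j$ and $M^j$ be the quantities of Lemma 2.2 for this block, with $S=S_k$. Both are zero if the block is empty. We have

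$$V_j\le2(\Delta_{t_j}-\Delta_{t_{j+1}}),\qquad T_j\le4V_j/\rho_j^2. \tag{8}$$

Since $N_{t_j}\le s+\sum_{l<j}T_l$, Lemma 2.1 gives

$$\|e^{t_j}\|^2\le4\cdot4^{-j}\Delta_0+16\sum_{l<j}4^{l-j}V_l. \tag{9}$$

For $j=0$ this follows from $\|e^0\|^2\le3\Delta_0$.

Now let $e,\nu,y$ refer to time $t_J$, where $J\ge1$. If coordinate $i$ has never been updated, then $u_i=0$ and $h_i(e_i)=e_i^2/2$, because $\xi_iu_i^*=\tau|u_i^*|$. If it was last updated at a time $t$ in block $j$, then $-\nu_i^t\in\partial h_i(e_i)$. Convexity and (4) then give

$$h_i(e_i)\le h_i(y_i)+|\nu_i^t|\,|e_i-y_i|\le\tfrac12\nu_i^2+M_i^j\rho_J.$$

At most $T_j$ coordinates were last updated in block $j$. Summing, and using (8) and Lemma 2.2, we obtain

$$\begin{aligned}\sum_ih_i(e_i)&\le\|e\|^2+\rho_J\sum_{j<J}\sqrt{T_j}\,\|M^j\|\\&\le\|e\|^2+2\sum_{j<J}2^{j-J}\Big(\|e^{t_j}\|^2+\big(1+14\delta\log_2(4s4^J)\big)V_j\Big).\end{aligned}$$

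Put $a=1+\delta\log s$ and

$$Z_J=2^{-J}\Delta_0+\sum_{j<J}2^{j-J}(\Delta_{t_j}-\Delta_{t_{j+1}}).$$

By (8) and (9), $\sum_{j\le J}2^{j-J}\|e^{t_j}\|^2\le CZ_J$. Therefore

$$\Delta_{t_J}\le C(a+\delta J)Z_J, \tag{10}$$

and this also holds for $J=0$.

Let $Y_J=\Delta_{t_J}+2Z_J$. Since $2Z_{J+1}=Z_J+\Delta_{t_J}-\Delta_{t_{J+1}}$, inequality (10) yields

$$Y_{J+1}=Y_J-Z_J\le\Big(1-\frac c{a+\delta J}\Big)Y_J .$$

As $Y_0=3\Delta_0$, it follows that $\Delta_{t_J}\le3(1+\delta J/a)^{-c/\delta}\Delta_0$.

Take $J=\lfloor\log_4(k/2s)\rfloor$. Then $t_J\le k$ and

$$\frac{1+\delta\log k}{a}\le1+\frac{\delta(2J+3)}a\le(1+3\delta)\Big(1+\frac{\delta J}a\Big)^2.$$

Since $\Delta_k\le\Delta_{t_J}$, the theorem follows. □

### 2.4. A slow example.

**Theorem 2.4.** *For every $0<\delta\le1/32$ there are an integer $s$ and a number $c_\delta>0$ with the following property. For every $k\ge2$ and $\lambda>0$, there are a square matrix $A$ with unit columns and $\|A^\top A-I\|\le\delta$, and a vector $f$, such that the minimizer of (1) is $s$-sparse and every run of the longest step rule from zero satisfies*

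$$\Delta_k\ge c_\delta(\log k)^{-C/\delta^2}\Delta_0 .$$

The coordinates outside the support of $u^*$ will be arranged in layers. While the method erases one layer, it fills the next, which has more entries of slightly smaller size. Consecutive layers are coupled by a truncated Hilbert kernel. As in Menshov's example for orthogonal series [7], this kernel has small operator norm but large partial sums.

*Proof.* **Step 1: reduction.** There will be $s$ coordinates called *sources*, and layers $0,\dots,J$. We shall specify a symmetric matrix $B$ with zero diagonal and $\|B\|\le\delta$. Its only nonzero entries join the sources to layer $0$, or join consecutive layers. We shall also specify a *margin* $\sigma_i>0$ for each layer coordinate.

Given these, let $A=(I+B)^{1/2}$. On the sources put $u_i^*=-2$ and $\xi_i=-\tau$. On the layers put $u_i^*=0$ and $\xi_i=\tau-\sigma_i$. Let $f=Au^*+A^{-1}\xi$.

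For large $\tau$, the vector $u^*$ is the unique minimizer. Moreover, by (3), as long as all errors lie in $[0,3]$ the targets are

$$y_i=(-\nu_i-\sigma_i)_+\quad\text{on the layers},\qquad y_i=-\nu_i\quad\text{on sources with }-\nu_i\le2. \tag{11}$$

The initial error is $2$ on the sources and $0$ elsewhere, so $\Delta_0=2s$. Multiplying $f$, $\tau$ and $u$ by a common positive factor produces any prescribed $\lambda$ and leaves $\Delta_k/\Delta_0$ unchanged.

**Step 2: the kernels.** Put $\eta=\delta/100$, $\theta=1-\eta$ and $\ell(t)=\sum_{v=1}^t1/v$. For $g\ge-1$ define

$$a_g=\theta^g,\qquad R_g=\big\lceil e^{\eta(g+g_0)/4}\big\rceil,\qquad W_g=\eta\,\ell(R_g)-2,$$

where $g_0$ is large and depends only on $\delta$. We may assume that $W_g\ge\eta^2(g+g_0)/8\ge100/\eta$. Also $0\le W_g-W_{g-1}\le1$.

Start from the sequence

$$w_g(t)=2-\eta\,\ell(\min\{|t|,R_g\}),\qquad t\in\mathbb Z.$$

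Let $t_-<0$ be the least $t$ with $w_g(t)\ge1-\eta$, and let $t_+$ be the least positive $t$ with $w_g(t)\le1+3\eta$. These numbers do not depend on $g$. They satisfy $t_+\le|t_-|<R_g$ and $\eta\ell(|t_-|)\le1+\eta$. Now reset three values:

$$w_g(t_-)=1+\eta,\qquad w_g(0)=2+2\eta,\qquad w_g(t_+)=\theta.$$

The changes are at most $2\eta$, $2\eta$ and $4\eta$. Inspection of the four remaining ranges of $t$ gives the following property.

**(P)** *Let a point start at $0$, jump to $w_g(t)$ at the times $t=t_-,0,t_+$, and otherwise stay fixed. Each jump has length at least $1+\eta$. At every other time $t$, the point is within $1-\eta$ of $w_g(t)_+$. Its final position is $\theta$.*

Let $\kappa_g(t)=w_g(t)-w_g(t-1)$. This kernel is supported in $-R_g<t\le R_g$ and has sum zero. It satisfies

$$\sum_{v\le t}\kappa_g(v)=w_g(t)+W_g\in[0,W_g+3],\qquad\sum_t|\kappa_g(t)|\le2(W_g+3). \tag{12}$$

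Before the reset we have $\kappa_g(1-t)=-\kappa_g(t)=\eta/t$ for $1\le t\le R_g$, and the reset changes $\kappa_g$ by at most $16\eta$ in $\ell^1$. So the total variation of $\kappa_g$ is at most $36\eta\le1$, and

$$\sum_{t\in I}|\kappa_g(t)|\le2\eta\,\ell(2|t_-|+1)+16\eta\le3\qquad\text{whenever }|I|\le4|t_-|+2. \tag{13}$$

For $0<\omega\le\pi$ and any $R$,

$$\Big|\sum_{t=1}^R\frac{\sin((t-\frac12)\omega)}t\Big|\le1+\pi .$$

Indeed, the terms with $t\le1/\omega$ contribute at most $1$, and summation by parts bounds the others by $\omega/\sin(\omega/2)\le\pi$. Consequently, convolution with $\kappa_g$ has norm at most $2(1+\pi)\eta+16\eta\le25\eta$ on $\ell^2(\mathbb Z)$.

**Step 3: the layers.** Layer $g$ has $n_g$ coordinates, where

$$n_0=R_0^2,\qquad n_{g+1}=\lfloor b_g(n_g-2R_g)\rfloor,\qquad b_g=\frac{W_{g-1}-30}{\theta^2W_g}\in[e^\eta,2].$$

Put $\epsilon_g=6e^{-\eta(g+g_0)/4}$, and take $g_0$ so large that $\sum_{g\ge0}\epsilon_g\le\eta/4$. Induction gives

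$$n_g\ge e^{\eta(g+g_0)/2},\qquad n_{g+1}\ge(1-\epsilon_g)b_gn_g. \tag{14}$$

Give coordinate $j$ of layer $g+1$ the *center* $z_j=R_g+\lceil j/b_g\rceil$. Join it to coordinate $i$ of layer $g$ by the entry $\kappa_g(i-z_j)$. Each such row contains the whole kernel, and each center occurs at most twice. Thus each block of $B$ between layers has norm at most $25\sqrt2\,\eta$. The block tridiagonal matrix that they form has norm at most $71\eta$.

We need two estimates.

**(a)** *If the errors on layer $g$ are nonnegative and nonincreasing in the index, their contribution to $\nu$ on layer $g+1$ is nonnegative.*

This follows from (12) by summation by parts.

**(b)** *Suppose that the errors on layer $g+1$ vanish outside an interval of indices, on which they are nonincreasing with values in $[0,a_{g+1}]$. Then their contribution to each component of $\nu$ on layer $g$ has modulus at most*

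$$a_{g+1}(b_gW_g+7)=a_{g-1}(W_{g-1}-30)+7a_{g+1}.$$

Such a vector is $a_{g+1}$ times a convex combination of zero and indicators of intervals, so it suffices to treat an indicator. Compare the sum of $\kappa_g(i-R_g-\lceil j/b_g\rceil)$ over an interval of integers $j$ with the corresponding integral over real $j$. They differ by at most the total variation of $\kappa_g$. The integral is $b_g$ times a difference of two values of the linear interpolant of $w_g$. So the sum has modulus at most $b_g(W_g+3)+1\le b_gW_g+7$, which proves (b).

Put $\zeta_g=\eta/(100(W_g+3))$. Call layer $g$ *full* when its errors equal certain numbers, fixed below, that satisfy

$$a_g\ge x_{g,1}>x_{g,2}>\dots>x_{g,n_g}\ge(1-\zeta_g)a_g. \tag{15}$$

For $g\ge1$ choose any such numbers. Those for $g=0$ come from the next step.

**Step 4: the sources fill layer 0.** Fix $3>p_1>\dots>p_{n_0}>3-\zeta_0$. For small $\gamma>0$, let $s=\lceil\gamma^{-3/2}\rceil$ and choose $\gamma<\gamma_1<\dots<\gamma_{n_0}<2\gamma$. Join every source to coordinate $j$ of layer $0$ by the entry $-\gamma_j$, and give that coordinate the margin $2s\gamma_j-p_j$.

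This block has norm at most $2\gamma\sqrt{sn_0}$, which tends to $0$ with $\gamma$. So $\|B\|\le\delta$ for small $\gamma$. In this step, the constants in $O(\cdot)$ depend only on $\delta$.

Let $X$ be the total amount by which the source errors have decreased. By (11), while layer $1$ is zero, coordinate $j$ of layer $0$ has target $(p_j-\gamma_jX)_+$. Every source has its target in $[0,6\gamma n_0]$. So a source has displacement $2-O(\gamma)$, and at most $2$, before its first update. Afterwards its displacement is $O(\gamma)$.

The method first raises the coordinates of layer $0$ to $p_1,p_2,\dots$, in this order. It then begins to update the sources, and each such step increases $X$ by $2-O(\gamma)$.

A source can be chosen only when no displacement exceeds $2$. Hence every coordinate $j$ still at $p_j$ has displacement $\gamma_jX\le2+4\gamma$. It can be chosen only when $\gamma_jX\ge2-O(\gamma)$. Since $s\gamma\to\infty$ as $\gamma\to0$, all these coordinates are lowered before the sources run out. They are lowered in decreasing order of $j$, to values

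$$x_{0,j}=p_j-2+O(\gamma).$$

For small $\gamma$ these values satisfy (15). Once lowered, a coordinate has displacement at most $1$, so it is not chosen again until every source has been updated.

Throughout, the errors on layer $0$ are nonnegative and nonincreasing in $j$. By (a), layer $1$ has zero targets, whatever its positive margins are.

We choose the $\gamma_j$ so that no tie between a source and layer $0$ occurs in this phase. For each of the finitely many possible orders of updates, such a tie reads $\gamma_jX=2-\sum_l\gamma_le_l$, with the sum over layer $0$. This is a polynomial equation in $(\gamma_l)$ that fails at the origin, so a generic choice avoids it. Ties between sources are immaterial by symmetry. Thus the $x_{0,j}$ are the same in every run.

From now on the source errors lie in $[0,6\gamma n_0]$. They contribute $O(s\gamma^2)=O(\sqrt\gamma)$ to $\nu$ on layer $0$, whose margins are at least $2\gamma^{-1/2}-3$. Fix $\gamma$ so small that these margins exceed that contribution by more than $a_{-1}W_{-1}$. This fixes $s$ independently of $J$.

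**Step 5: each layer fills the next.** Give coordinate $j$ of layer $g+1$ the margin

$$\sigma_{g+1,j}=-\sum_{i>z_j+t_+}\kappa_g(i-z_j)x_{g,i}-x_{g+1,j}.$$

By (12) and (15), it differs from $a_gW_g$ by at most $3\eta a_g/100$. In particular,

$$\sigma_{g+1,j}\ge a_g(W_g-1). \tag{16}$$

Suppose that layer $g<J$ is full and all other layers are zero. We claim that the method sets the coordinates of layer $g$ to zero in increasing order of index. After the $i$th of these steps and before the next, it updates exactly those coordinates $j$ of layer $g+1$ for which $i-z_j\in\{t_-,0,t_+\}$. No other layer coordinate moves. We verify the claim by induction on the steps.

First we show that all layers except $g+1$ have zero targets. In any state described by the claim, layer $g+1$ consists of three consecutive parts:

* an initial segment, where $i-z_j>t_+$, at its final values $x_{g+1,j}$;
* at most $4|t_-|+2$ coordinates, where $t_-\le i-z_j\le t_+$, with values in $[0,3a_g]$;
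* zeros.

By (b), (13) and the fact that each center occurs at most twice, its contribution to $\nu$ on layer $g$ has modulus at most

$$a_{g-1}(W_{g-1}-30)+7a_{g+1}+18a_g\le a_{g-1}(W_{g-1}-5).$$

By (16), or by Step 4 if $g=0$, layer $g$ therefore has zero targets. The nonzero part of layer $g$ is an interval, so (b) shows in the same way that layer $g-1$ has zero targets. On layer $g+2$, (a) and (13) give $\nu\ge-9a_g$, and (16) shows that its targets vanish as well. The other layers have no nonzero neighbors, apart from the sources, which were dealt with in Step 4.

It follows that the displacements on layer $g$ are its remaining values $x_{g,i}$. These are strictly decreasing and lie in $[(1-\eta/100)a_g,\,a_g]$.

After $i$ of them have been erased, (12) and (15) show that the target of coordinate $j$ of layer $g+1$ is within $\eta a_g/20$ of $a_gw_g(i-z_j)_+$. By (P), its displacement is at least $(1+0.9\eta)a_g$ when an update is due, and at most $(1-0.9\eta)a_g$ otherwise. So the longest step rule makes precisely the claimed choices. Coordinates in the same layer are not coupled, so the order of updates that are due together is immaterial. By the definition of the margin, the third update of coordinate $j$ lands exactly at $x_{g+1,j}$.

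Updates of sources may be interspersed. They change no target in the layers, and at most $s$ of them can occur in succession. This proves the claim. At the end, layer $g+1$ is full and all other layers are zero.

**Step 6: counting.** Take $J=\lceil2\eta^{-1}\log k\rceil$. When layer $J$ becomes full, at least $n_J\ge k$ steps have been made. By monotonicity of the gap, Lemma 2.1 and (14),

$$\Delta_k\ge\frac{n_Ja_J^2}4\ge\frac{n_0}8\prod_{g<J}\theta^2b_g\ge\frac{n_0}8\prod_{g<J}\Big(1-\frac{31}{W_g}\Big).$$

Since $W_g\ge\eta^2(g+g_0)/8$, the last product is at least $(J+g_0)^{-C/\eta^2}$. The numbers $g_0$, $n_0$ and $\Delta_0=2s$ depend only on $\delta$, and the theorem follows. □

## 3. Application to compressed sensing.

The example uses coordinates whose margins $\tau-|\xi_i|$ are very small compared with $\tau$. For compressed sensing data there are few such coordinates. The remaining difficulty is that $\tau$ is itself small when $\lambda$ is large, so many wrong coordinates might enter before the shrinkage has any effect.

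### 3.1. Growth of the support.

Call a step *nearly greedy* if $\Delta_t-\Delta_{t+1}\ge(1-\delta)q_t$. Every step of the largest decrease rule is nearly greedy. A step of the longest step rule is nearly greedy when $r_t\ge4\tau/\delta$, because (5) then gives $q_t\le(1+\delta)r_t^2/2$.

If $N_t\le K$ and $\delta_K\le\delta$, Lemma 2.1 shows that a nearly greedy step satisfies

$$\Delta_{t+1}\le\Big(1-\frac1{4N_t}\Big)\Delta_t. \tag{17}$$

To bound $N_t$ we use a sum of small powers of the coordinate energies. Livshitz [9] used sums of $p$th powers of coefficients, with $1\le p<2$, to analyze matching pursuit under a coherence condition.

**Proposition 3.1.** *There is an absolute constant $C_0\ge1$ such that the following holds with*

$$\alpha=\frac{C_0\,\delta}{\log(1/\delta)}.$$

*If $\delta_K\le\delta\le1/32$, the first $k$ steps are nearly greedy, $N_k\le K$ and $\Delta_k>0$, then*

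$$N_k\le Cs(\Delta_0/\Delta_k)^\alpha.$$

*Proof.* Applying (17) to the steps that enlarge $S_t$ gives $N_k\le s(\Delta_0/\Delta_k)^4$. By taking $C_0$ large, we may therefore assume $\delta\le10^{-5}$.

Define $p$ by $\delta^{p/2}=1-200\delta$. Then $p\le402\delta/\log(1/\delta)\le\sqrt\delta/4$. Let $\psi(z)=\min\{1,4z\}^p$. The tangent to $(4z)^p$ at $4z=\sqrt\delta$ shows that

$$\psi(z)\le1-200\delta+z\qquad(z\ge0). \tag{18}$$

Put $\mu_j=(1-\delta)^j\Delta_0/s$, and let $t_j$ be the first time $t\le k$ with $q_t\le\mu_j$. If $t_0$ does not exist, then $k\le2s$ and we are done. Otherwise $t_0\le2s$. Only finitely many $t_j$ exist, since $q_t>0$ for $t\le k$ by Lemma 2.1. Define

$$D_j=\frac{\Delta_{t_j}}{\mu_j},\qquad\Phi_j=N_{t_j}+\sum_i\psi\big(h_i(e_i^{t_j})/\mu_j\big).$$

Lemma 2.1 gives $D_j\le3N_{t_j}$.

Consider the $T$ steps from $t_j$ to $t_{j+1}$. Write $e,e'$ for the errors at the two ends, $I$ for the set of updated coordinates, and $\mu=\mu_j$. Let $\nu$ and $\varphi_i$ refer to $e$, and put

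$$U=\sum_{i\in I}\varphi_i(e_i)\le T\mu,\qquad U'=\sum_{i\in I}\varphi_i(e_i').$$

By (2), the gap decreases by $U-U'-\frac12\langle e'-e,B(e'-e)\rangle$. By (5), $\|e'-e\|^2\le4(U+U')$. Each of the steps gains at least $(1-\delta)^2\mu$. Hence

$$(1-2\delta)T\mu\le\Delta_{t_j}-\Delta_{t_{j+1}}\le(1+2\delta)U-(1-2\delta)U'.$$

It follows that

$$T\mu-U\le4\delta T\mu,\qquad U'\le5\delta T\mu,\qquad\Delta_{t_j}-\Delta_{t_{j+1}}\le2T\mu. \tag{19}$$

We also have $\sum_{i\in I}\nu_i^2\le\delta^2\|e\|^2\le3\delta^2D_j\mu$.

Put $X=\delta T+\delta^2D_j$, and let $G$ be the number of $i\in I$ with $h_i(e_i)\ge\mu/4$. By (6), the other $i\in I$ satisfy $\varphi_i(e_i)\le\mu/2+\nu_i^2$. Thus

$$U\le G\mu+\tfrac12(T-G)\mu+3\delta^2D_j\mu.$$

Together with (19) and (6), this gives

$$T-G\le8X,\qquad\sum_{i\in I}h_i(e_i')\le2U'+6\delta^2D_j\mu\le10X\mu.$$

A coordinate outside $S_{t_j}$ has $h_i(e_i)=0$, so $N_{t_{j+1}}-N_{t_j}\le T-G\le8X$. By (18), passing from $e$ to $e'$ increases $\sum_i\psi(h_i/\mu)$ by at most

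$$(1-200\delta)T+10X-G\le-200\delta T+18X.$$

Replacing $\mu$ by $(1-\delta)\mu$ multiplies this sum by at most $(1-\delta)^{-p}$. Therefore

$$(1-\delta)^p\Phi_{j+1}\le\Phi_j-174\delta T+26\delta^2D_j.$$

On the other hand, $(1-\delta)^{p-1}\ge1+\delta/2$, so the last bound in (19) gives

$$(1-\delta)^pD_{j+1}\ge(1+\delta/2)D_j-3T.$$

These two inequalities show that $\Psi_j=\Phi_j-52\delta D_j$ satisfies $(1-\delta)^p\Psi_{j+1}\le\Psi_j$. Since $\Psi_0\le2N_{t_0}\le6s$ and $\Psi_j\ge N_{t_j}/2$, we conclude that

$$N_{t_j}\le12s(\mu_0/\mu_j)^p. \tag{20}$$

Finally, let $j$ be the last index for which $t_j$ exists, and put $N=N_{t_j}$. Then $\Delta_k\le\Delta_{t_j}\le3N\mu_j$. Each remaining step gains at least $(1-\delta)^2\mu_j$, so $N_k\le5N$. Substituting $\mu_j\ge\Delta_k/(3N)$ in (20) gives

$$(N/s)^{1-p}\le12(3\Delta_0/\Delta_k)^p.$$

Hence $N_k\le Cs(\Delta_0/\Delta_k)^{2p}$, as required. □

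**Corollary 3.2.** *Let $0<\varepsilon<1$. Suppose that (1) has an $s$-sparse minimizer and that $\delta_K\le\delta\le1/32$ for some $K\ge Cs\varepsilon^{-\alpha}$. Then the largest decrease rule, started from zero, reaches $\Delta_k\le\varepsilon\Delta_0$ within $Cs\varepsilon^{-\alpha}\log(2/\varepsilon)$ steps.*

*Proof.* The set $S_t$ grows by at most one element per step. By induction and Proposition 3.1, $N_t$ is at most a constant times $s\varepsilon^{-\alpha}$, and less than $K$, as long as $\Delta_t>\varepsilon\Delta_0$. Now apply (17). □

**Remark 1.** Corollary 3.2 applies to the examples of Theorem 2.4 for every $\varepsilon$. In the worst case over those examples, the longest step rule needs at least $\exp(c_\delta'\varepsilon^{-c\delta^2})$ steps for small $\varepsilon$, where $c_\delta'>0$ depends only on $\delta$.

### 3.2. Linear convergence.

We now assume that

$$f=Ax+w,\qquad x\text{ is }s\text{-sparse},\qquad\|A^\top w\|_\infty\le\frac\tau4=\frac1{8\lambda}, \tag{21}$$

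where $s\le n$. Without noise, this holds for every $\lambda$. The next lemma follows from the standard cone argument for the lasso; see [1].

**Lemma 3.3.** *Assume (21) and $\delta_{4s}\le1/32$. Then the minimizer $u^*$ is unique and $\|u^*-x\|\le3\tau\sqrt s$. There is a set $S_0$ with $s\le|S_0|\le2s$ outside which $u_i^*=0$ and $|\xi_i|\le\tau/2$.*

*Proof.* Let $u^*$ be any minimizer and put $z=u^*-x$. Let $P$ be a set of size $s$ containing the support of $x$, and let $\zeta=\max_{|I|\le s}\|z_I\|$. From $H(u^*)\le H(x)$ we get

$$0\le\tfrac\tau4|z|_1+\tau|z_P|_1-\tau|z_{P^c}|_1,$$

so $|z|_1\le\frac83\sqrt s\,\zeta$.

Split $z$ into blocks of $s$ entries in order of decreasing modulus. Their norms sum to at most $\zeta+|z|_1/\sqrt s\le4\zeta$. Hence $\|(Bz)_I\|\le\zeta/8$ whenever $|I|\le s$.

Since $\xi=A^\top w-z-Bz$ and $\|\xi\|_\infty\le\tau$, we have $\zeta\le\frac54\tau\sqrt s+\zeta/8$, and so $\zeta\le2\tau\sqrt s$. Consequently, fewer than $s$ indices satisfy $|(Bz)_i|>\tau/4$. Let $S_0$ consist of these indices and $P$.

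Outside $S_0$ we have $|\xi_i+u_i^*|\le\tau/2$. This forces $u_i^*=0$, since otherwise $\xi_i=\tau\operatorname{sgn}u_i^*$. Thus $z$ is $2s$-sparse and $\|z\|\le\sqrt2\,\zeta\le3\tau\sqrt s$. Any two minimizers differ by a $4s$-sparse vector, so they coincide by Lemma 2.1. □

With this choice of $S_0$, formula (3) shows that

$$\text{a coordinate }i\notin S_t\text{ can move at time }t\text{ only if }|\nu_i^t|>\tau/2. \tag{22}$$

Short steps of the longest step rule need not be nearly greedy. For them we use the following estimate.

**Lemma 3.4.** *Let $\delta_K\le\delta\le1/32$. Consider $T\ge1$ steps of the longest step rule, beginning at a time $t'$ with $r_{t'}\le\rho$. Suppose that all have length greater than $\rho/2$ and that $N_{t'+T}\le K$. Let $\Gamma\ge\log_2(2T)$, and define $M$ as in Lemma 2.2 with $S=S_{t'+T}$. Then*

$$T\le576\,\Gamma^2N_{t'},\qquad\|M\|^2\le196\,\Gamma^4N_{t'}\rho^2.$$

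*Proof.* Put $e=e^{t'}$ and $V=\sum_tr_t^2$, summed over the $T$ steps. Modify (2) by using $y^2/2$ in place of $h_i(y)$ for each coordinate that has not yet been updated during these steps. The modified gap is always nonnegative, and initially it is at most $\|e\|^2$.

A repeated update lowers it by at least $r_t^2/2$. By (4), the first update of coordinate $i$ changes it by

$$h_i(y_i)+\nu_i^ty_i-\tfrac12e_i^2-\nu_i^te_i\le-\tfrac12(y_i^2+e_i^2)+M_i|e_i|\le-\tfrac14r_t^2+M_i|e_i|.$$

Therefore $V/4\le\|e\|^2+\|M\|\,\|e\|$.

Lemma 2.2 gives $\|M\|\le\|e\|+\Gamma\sqrt V$. The two inequalities imply $\sqrt V\le6\Gamma\|e\|$ and $\|M\|\le7\Gamma^2\|e\|$. It remains to use $T\le4V/\rho^2$ and $\|e\|^2\le4N_{t'}\rho^2$. □

**Theorem 3.5.** *Assume (21) and $\delta_K\le\delta\le1/32$. Put $\Lambda=2+\lambda\|f\|$, and let $\alpha$ be as in Proposition 3.1. Start the method from zero.*

*(i) If $K\ge C\delta^{-2}s\Lambda^{4\alpha}\log^6(2K)$, then the longest step rule updates at most $K$ different coordinates, and*

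$$\tfrac13\|u^k-u^*\|^2\le\Delta_k\le K\tau^2\,2^{-k/K}\qquad\text{for all }k\ge K.$$

*(ii) If $K\ge Cs\Lambda^{3\alpha}$, then the largest decrease rule updates at most $K$ different coordinates, and*

$$\tfrac13\|u^k-u^*\|^2\le\Delta_k\le(1-1/K)^k\Delta_0\qquad\text{for all }k\ge0.$$

*Proof.* Take $S_0$ from Lemma 3.3. We have $\Delta_0\le\|f\|^2/2\le\tau^2\Lambda^3$. As long as the steps are nearly greedy and start with gap at least $\tau^2$, Proposition 3.1 and induction give

$$N_t\le N':=C_1s\Lambda^{3\alpha} \tag{23}$$

for an absolute constant $C_1$. We choose $C_1$ so that (23) also holds just after the last such step. In both parts we may assume $4N'\le K$.

For (ii), the bound (23) holds up to and including the first time with $\Delta_t<\tau^2$. From then on, each $i\notin S_t$ satisfies

$$|\nu_i^t|\le\delta\|e^t\|\le\sqrt3\,\delta\tau<\tau/2.$$

By (22), the set $S_t$ stops growing. Now (17) and Lemma 2.1 prove (ii).

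For (i), put $\Gamma=\log_2(2K)$ and $\rho_j=2^{-j}\tau/(100\Gamma^2)$. Let $t'$ be the first time with $r_t\le4\tau/\delta$, and let $t_j$ be the first time with $r_t\le\rho_j$. We divide the run into three phases.

*Long steps.* Before $t'$, every step is nearly greedy and $\Delta_t\ge r_t^2/2\ge\tau^2$. So $N_{t'}\le N'$, and (17) gives

$$t'\le1+12N'\log\Lambda\le C\delta^{-2}s\Lambda^{4\alpha}.$$

Here we used $\log\Lambda\le\Lambda^\alpha/\alpha$ and $\alpha\ge\delta^2$.

*Intermediate steps.* By (5), $q_{t'}\le9\tau^2/\delta^2$. Hence $\Delta_{t'}\le27N'\tau^2/\delta^2$ by Lemma 2.1, and

$$t_0-t'\le2\Delta_{t'}/\rho_0^2\le C\delta^{-2}\Gamma^4N'.$$

In particular, $N'':=N_{t_0}\le C\delta^{-2}\Gamma^4N'$. If the constant in the hypothesis on $K$ is large enough, then

$$t_0\le K/2,\qquad1152\,\Gamma^2N''<\lfloor K/2\rfloor. \tag{24}$$

*Short steps.* We prove by induction that

$$N_{t_j}\le N''\prod_{l<j}\big(1+4^{-l}/10\big)\le2N'',\qquad t_j\le(j+1)K/2.$$

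Assume this for $j$, and suppose that $t_{j+1}>t_j$, since otherwise there is nothing to prove. Apply Lemma 3.4 to the first

$$T=\min\{t_{j+1}-t_j,\lfloor K/2\rfloor\}$$

steps from time $t_j$. This is allowed because $2N''+K/2\le K$. The lemma and (24) give $T<\lfloor K/2\rfloor$, so $T=t_{j+1}-t_j$.

By (22), each coordinate that enters $S_t$ during these steps has $M_i>\tau/2$. Their number is therefore at most

$$\frac{4\|M\|^2}{\tau^2}\le\frac{784\,\Gamma^4\rho_j^2}{\tau^2}N_{t_j}\le\frac{4^{-j}}{10}N_{t_j}.$$

This completes the induction and shows that $N_t\le2N''\le K$ throughout the run.

For $k\ge K$, take $j=\lfloor k/K\rfloor$. Then $t_j\le k$, and $q_{t_j}\le3\tau\rho_j$ by (5). Lemma 2.1 gives

$$\tfrac13\|e^k\|^2\le\Delta_k\le\Delta_{t_j}\le18N''\tau\rho_j\le K\tau^22^{-k/K}.\qquad\square$$

### 3.3. Gaussian measurements.

Let $A$ be an $m\times n$ Gaussian matrix with normalized columns, and let $K\le n$. If $m\ge C\delta^{-2}K\log(en/K)$, then $\delta_K\le\delta$ with probability at least $1-2e^{-c\delta^2m}$ [4, Chapter 9]. Normalizing the columns affects only the constants in this statement.

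Choose $\delta=1/(32+\log\Lambda)$, so that $\Lambda^\alpha\le C$. Theorem 3.5 then applies with

$$K=O\big(s\log^8(s\Lambda)\big)\ \text{ for the longest step rule},\qquad K=O(s)\ \text{ for the largest decrease rule},$$

provided that $K\le n$ and $m\ge CK\log^2\Lambda\,\log(en/K)$. One matrix serves all data that satisfy (21) and $2+\lambda\|f\|\le\Lambda$. Under these conditions, the dependence on the number of spikes reported in [8, §4] holds as an upper bound, up to logarithms.

## 4. Comparison to other results.

The error bound approach of Luo and Tseng [10] gives asymptotic linear rates for coordinate descent. Tseng and Yun [13] extended it to nonsmooth separable terms, including the Gauss–Southwell-$q$ rule. These results need no restricted isometry, but their constants depend on the whole problem and are not bounded in terms of sparsity.

The linear rates of Nutini et al. [11] and Karimireddy et al. [6] use a global strong convexity constant, which vanishes when $m<n$, or a global substitute for it. Nutini et al. also show that a single step of the longest step rule can make less progress than their bound for the other rule. Theorem 2.4 separates the rules over arbitrarily long runs, for matrices whose condition number is arbitrarily close to one.

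Bounds of order $1/k$ are stated in [2, 6]. In [6] the bound is $O(D^2/k)$, where $D$ is the largest $\ell^1$ distance from the initial level set to the minimizers, and the update is modified to prevent sign changes. This does not conflict with Theorem 2.4, because $D$ grows with the number of layers.

Fang et al. [3] analyze the tendency of greedy coordinate descent to select few coordinates, and propose a rule that strengthens it. Xiao and Zhang [14] and Zhao, Liu and Zhang [16] obtain sparse iterates and linear convergence under sparse eigenvalue conditions by following a path of regularization parameters. These are the closest predecessors of Theorem 3.5, which needs no such path.

At $\tau=0$ both rules reduce to matching pursuit, whose exponential convergence on sparse signals is known under coherence conditions [5]. Orthogonal matching pursuit recovers sparse signals in $O(s)$ steps under restricted isometry [15], but it solves a least squares problem at each step. Finally, logarithms caused by triangular truncation also appear in Oswald's worst-case analysis of successive over-relaxation [12].

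## 5. Conclusion.

Under restricted isometry, the convergence theorem of Li and Osher admits rates that do not depend on the number of unknowns. If one knows only that the minimizer is sparse, the worst-case rate of the longest step rule lies between two negative powers of $\log k$. For data satisfying (21), and with the order of restricted isometry required in Theorem 3.5, the same rule keeps its iterates sparse and converges linearly.

The powers $c/\delta$ and $C/\delta^2$ in Theorems 2.3 and 2.4 do not match, so the exact dependence on $\delta$ remains open. We also do not know whether the factor $\delta^{-2}\log^6(2K)$ in Theorem 3.5(i) is needed. The absolute constants in our proofs are large and have not been optimized.

## REFERENCES

[1] P. Bickel, Y. Ritov and A. Tsybakov, *Simultaneous analysis of Lasso and Dantzig selector*, Ann. Statist., **37** (2009), 1705–1732.

[2] I. Dhillon, P. Ravikumar and A. Tewari, *Nearest neighbor based greedy coordinate descent*, Advances in Neural Information Processing Systems, **24** (2011).

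[3] H. Fang, Z. Fan, Y. Sun and M. Friedlander, *Greed meets sparsity: Understanding and improving greedy coordinate descent for sparse optimization*, Proc. AISTATS, PMLR **108** (2020), 434–444.

[4] S. Foucart and H. Rauhut, "A Mathematical Introduction to Compressive Sensing," Birkhäuser, 2013.

[5] R. Gribonval and P. Vandergheynst, *On the exponential convergence of matching pursuits in quasi-incoherent dictionaries*, IEEE Trans. Inform. Theory, **52** (2006), 255–261.

[6] S. P. Karimireddy, A. Koloskova, S. Stich and M. Jaggi, *Efficient greedy coordinate descent for composite problems*, Proc. AISTATS (2019), 2887–2896; arXiv:1810.06999.

[7] B. Kashin and A. Saakyan, "Orthogonal Series," American Mathematical Society, 1989.

[8] Y. Li and S. Osher, *Coordinate descent optimization for ℓ¹ minimization with application to compressed sensing; a greedy algorithm*, Inverse Probl. Imaging, **3** (2009), 487–503.

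[9] E. Livshitz, *On greedy algorithms for dictionary with bounded cumulative coherence*, arXiv:0911.1500.

[10] Z.-Q. Luo and P. Tseng, *On the convergence of the coordinate descent method for convex differentiable minimization*, J. Optim. Theory Appl., **72** (1992), 7–35.

[11] J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke, *Coordinate descent converges faster with the Gauss–Southwell rule than random selection*, Proc. ICML (2015), 1632–1641; arXiv:1506.00552.

[12] P. Oswald, *On the convergence rate of SOR: A worst case estimate*, Computing, **52** (1994), 245–255.

[13] P. Tseng and S. Yun, *A coordinate gradient descent method for nonsmooth separable minimization*, Math. Program., **117** (2009), 387–423.

[14] L. Xiao and T. Zhang, *A proximal-gradient homotopy method for the sparse least-squares problem*, SIAM J. Optim., **23** (2013), 1062–1091.

[15] T. Zhang, *Sparse recovery with orthogonal matching pursuit under RIP*, IEEE Trans. Inform. Theory, **57** (2011), 6215–6221.

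[16] T. Zhao, H. Liu and T. Zhang, *Pathwise coordinate optimization for sparse learning: Algorithm and theory*, Ann. Statist., **46** (2018), 180–218.
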